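# One-Shot Broadcast Joint Source-Channel Coding with Overlapping Codebooks: Stronger Bounds and the Worst-Case Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is encoded once and sent over independent, identical channels to $K$ decoders, at least one of which must meet a distortion constraint. Rowan, Phan and Khisti bounded the error probability in terms of the probability $\rho$ of the distortion ball and the information density $\iota$. When $\rho2^{\iota}$ is bounded, their bounds decay no faster than $1/K$. We give a bound based on overlapping codebooks that is never larger than their disjoint, shared and hybrid bounds, and that extends to decoder side information. Without side information, we then consider the worst case over all problems in which $\rho$ and $2^\iota$ dominate prescribed laws up to reciprocal scaling, the first law being positive and the second bounded and nonzero. A second scheme and a converse determine the worst-case exponent within universal constants for every $K$, and within a factor $1+o(1)$ as $K\to\infty$. In particular, among problems with $\rho2^\iota\ge\Lambda$ for a fixed $\Lambda>0$, the worst-case error probability is $\exp(-(1+o(1))\pi\sqrt{\Lambda K/3})$.

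## I. Introduction

In the broadcast version of joint source-channel coding (JSCC) introduced by Rowan, Phan and Khisti [1], one encoder serves $K$ decoders that cannot communicate. An error occurs only if every decoder exceeds the allowed distortion. Let $\rho(W)$ be the probability that a random reconstruction is acceptable for the source symbol $W$, and let $\iota$ be the information density of the channel. The main theorem of [1] gives a code with

$$P_e\le \mathbb E\big[(1+K\rho(W)2^{\iota(X;Y)})^{-1}\big].\tag{1}$$

The code partitions the Poisson codebook of Li and Anantharam [2] among the decoders. For $K=JL$, the hybrid scheme of [1] hands each of $J$ parts to $L$ decoders and achieves

$$P_e\le \mathbb E\Big[\Big(1+J\rho(W)\max_{l\le L}2^{\iota(X;Y_l)}\Big)^{-1}\Big].\tag{2}$$

This includes (1), as well as the shared-codebook baseline $J=1$. If $\rho(W)2^\iota$ equals a constant $\Lambda$, the best of these bounds is $1/(1+K\Lambda)$.

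These results build on one-shot JSCC bounds for a single receiver [2], [3] and on the list coupling of [4]. Faster decay is known when *one* decoder outputs a list of $K$ guesses. The generalized Poisson matching lemma (PML) [2, Lem. 3] then gives $(1+\Lambda)^{-K}$, a fact used for speculative sampling in [5]. JSCC with a list decoder is also treated in [6]. Those guesses are all made from one observation, so the results do not apply to separate receivers. Indeed, we show that $(1+\Lambda)^{-K}$ is not a valid bound here.

The slow decay of (2) arises because the $L$ decoders that hold the transmitted codeword also hold the same competitors. One competitor can mislead all of them. Our first scheme partitions the codebook $L$ times independently, and its bound is never larger than (2). Our second scheme fixes a channel code and then chooses each decoder's reconstructions according to the reliability of the individual codewords. A converse shows that, as $K\to\infty$, this scheme has the best exponent that the laws of $\rho(W)$ and $2^\iota$ can guarantee, in the sense and under the assumptions of Section III-C.

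## II. Problem Setup

The encoder maps $W\sim P_W$ to $X=f(W)$. Given $X$, the outputs $Y_1,\dots,Y_K$ are iid from $P_{Y|X}$. Decoder $k$ outputs $\hat Z_k=g_k(Y_k)$, and

$$P_e=\Pr[d(W,\hat Z_k)>D\text{ for all }k].$$

With side information, decoder $k$ also sees $T_k$. Given $W$, the $T_k$ are iid from $P_{T|W}$ and independent of the channel outputs. As in [1], alphabets are standard Borel and all laws have densities with respect to fixed reference measures. Any randomness used to build a code can be fixed at a value that does not increase $P_e$.

Given $P_X$ and $P_Z$, put

$$\mathcal B_D(w)=\{z:d(w,z)\le D\},\qquad \rho(w)=P_Z(\mathcal B_D(w)),\qquad V(x,y)=2^{\iota(x;y)}=\frac{p_{Y|X}(y|x)}{p_Y(y)}.$$

Let $V=V(X,Y)$, where $(W,X,Y)\sim P_W\times P_XP_{Y|X}$. We use the functions

$$G(t)=\mathbb E\big[e^{-t\rho(W)}\big],\qquad \varepsilon(t)=\mathbb E\big[1-e^{-t/V}\big],\qquad \bar\varepsilon(t)=\mathbb E\Big[\frac{t}{t+V}\Big],\tag{3}$$

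$$F(x)=\int_0^\infty(x+\ln G(t))^+dt,\qquad \lambda(t)=-\ln\varepsilon(t),\qquad \lambda^{h}(t)=-\ln\big(e^{-h}+(1-e^{-h})\varepsilon(t)\big).\tag{4}$$

We write $[n]=\{1,\dots,n\}$, and adopt the conventions $0^0=1$ and $e^{-t/0}=0$ for $t>0$.

## III. Main Results

### A. One-Shot Achievability with Overlapping Codebooks

For nonnegative numbers $\Lambda_1,\dots,\Lambda_L$, sorted as $\Lambda_{(1)}\ge\dots\ge\Lambda_{(L)}$, define

$$\Psi_J(\Lambda_1,\dots,\Lambda_L)=\int_0^\infty e^{-t}\prod_{l=1}^L\Big(1-\big(1-\tfrac1J\big)^{l-1}e^{-t/(J\Lambda_{(l)})}\Big)dt.\tag{5}$$

**Theorem 1.** Fix $P_X$, $P_Z$ and positive integers $J,L$ with $JL\le K$. There is a code with

$$P_e\le\mathbb E[\Psi_J(\Lambda_1,\dots,\Lambda_L)],\qquad \Lambda_l=\rho(W)2^{\iota(X;Y_l)},\tag{6}$$

where $(W,X)\sim P_W\times P_X$ and the $Y_l$ are conditionally iid channel outputs for the input $X$.

**Theorem 2.** Suppose the decoders have side information. Fix $P_X$, $P_{U|W}$, a map $\phi:\mathcal U\times\mathcal T\to\mathcal Z$, and positive integers $J,L$ with $JL\le K$. There is a code with $P_e\le\mathbb E[\Psi_J(\Lambda_1,\dots,\Lambda_L)]$, where

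$$\Lambda_l=\mathbf 1\{d(W,\phi(U,T_l))\le D\}\,2^{\iota(X;Y_l)+\iota(U;T_l)-\iota(U;W)}.$$

Here $(W,U,X)\sim P_WP_{U|W}\times P_X$, and the pairs $(Y_l,T_l)$ are conditionally iid from $P_{Y|X}\times P_{T|W}$.

Every factor in (5) lies in $[0,1]$, and keeping only the first gives $(1+J\Lambda_{(1)})^{-1}$. Thus Theorem 1 implies (1) and (2), and Theorem 2 implies [1, Th. 2]. If $J,L\ge2$ and $\Pr[\rho(W)>0]>0$, then (6) is strictly smaller than (2) with the same $J,L$. For $K\le3$, Theorem 1 reduces to (2).

The additional factors change the order of decay. If every $\Lambda_l\ge1$, the $l$th factor is at most $(l-1+t)/J$. Hence

$$\Psi_J\le J^{-L}\int_0^\infty e^{-t}(L-1+t)^Ldt\le \frac{e^{L-1}L!}{J^L}\le\sqrt L\,(L/J)^L.\tag{7}$$

Taking $L$ near $\sqrt K/e$ makes this $e^{-\Omega(\sqrt K)}$.

### B. One-Shot Achievability with Adaptive Tables

From here on, the results concern the setting without side information.

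**Theorem 3.** Fix $P_X$ and $P_Z$.

1. For every $M>0$, there is a code with
$$P_e\le G(M/2)+\min\big\{2\bar\varepsilon(M),\sqrt{\bar\varepsilon(M)}\big\}^K.\tag{8}$$
2. Suppose $a,h>0$ satisfy $F(a+h)<\infty$ and
$$a+h+F(a+h)\le\int_0^\infty\big(K\lambda^h(t)-a-h\big)^+dt.\tag{9}$$
Then there is a code with $P_e\le(1+a)e^{-a}$.

### C. Worst-Case Optimality

The bound (1) depends only on the laws of $\rho(W)$ and $V$. It improves when either variable increases, and it is unchanged when one is multiplied and the other divided by the same constant. We now ask how good a bound with these properties can be.

Fix a random variable $\rho_0\in(0,1]$ and a bounded random variable $V_0\ge0$ that is not almost surely zero. Call a source, distortion constraint and channel *admissible* if there are $P_X$, $P_Z$ and $\delta>0$ such that $\rho(W)$ stochastically dominates $\delta\rho_0$ and $V$ stochastically dominates $V_0/\delta$. Define

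$$P_K^*=\sup_{\text{admissible problems}}\ \inf_{\text{codes}}P_e.$$

Any generally valid bound with the properties above is at least $P_K^*$ when evaluated at $(\rho_0,V_0)$.

A subscript $0$ on a function from (3) or (4) means that it is computed from $(\rho_0,V_0)$. Put

$$\kappa=\int_0^\infty\lambda_0(t)\,dt.$$

Since $\int_0^\infty-\ln(1-e^{-t/x})\,dt=\pi^2x/6$, we have $0<\kappa<\infty$. Let $a_K$ be the largest $a\ge0$ such that

$$\int_0^t(a+\ln G_0(s))^+ds\le K\int_0^t\lambda_0(s)\,ds\qquad\text{for all }t>0.\tag{10}$$

The function $F_0$ is finite and convex, with $F_0(0)=0$ and $F_0(x)\ge x^2/2$. So $F_0(\bar a_K)=\kappa K$ has a unique positive solution $\bar a_K$. It satisfies $a_K\le\bar a_K\le\sqrt{2\kappa K}$ and $\bar a_K\to\infty$.

**Theorem 4.** Let $\rho_0$ and $V_0$ be as above.

1. For every $K\ge1$,
$$e^{-a_K}\le P_K^*\le2e^{-a_K/16}.$$
2. As $K\to\infty$ with the two laws fixed,
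$$-\ln P_K^*=(1+o(1))\,a_K=(1+o(1))\,\bar a_K.$$

**Corollary 1.** If $\rho_0\equiv1$, then

$$e^{-\sqrt{2\kappa K}}\le P_K^*\le e^{-(1-o(1))\sqrt{2\kappa K}}.$$

In particular, fix $\Lambda>0$. Among problems admitting $P_X,P_Z$ with $\rho(W)2^{\iota(X;Y)}\ge\Lambda$ almost surely, the worst-case error probability is

$$\exp\Big(-(1+o(1))\,\pi\sqrt{\Lambda K/3}\Big).$$

Indeed, $F_0(x)=x^2/2$ when $\rho_0\equiv1$. Since $\rho(W)$ and $V$ are independent, the last class of problems is the admissible class for $V_0\equiv\Lambda$, for which $\kappa=\pi^2\Lambda/6$.

For $\Lambda=1$ and $K\ge7$, the lower bound exceeds $2^{-K}$. The list-decoding bound $(1+\Lambda)^{-K}$ therefore fails for separate receivers. The converse is a worst-case statement: the hard problems depend on $K$, and a particular problem may allow a smaller error.

### D. Specialization to Near-Lossless JSCC

For a finite source that must be recovered exactly, the first term of (8) disappears.

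**Corollary 2.** If $W$ takes at most $M$ values, $d$ is the Hamming distortion and $D=0$, there is a code with

$$P_e\le\min\big\{2\bar\varepsilon(2M),\sqrt{\bar\varepsilon(2M)}\big\}^K.\tag{11}$$

## IV. Poisson Codebook Lemmas

The first lemma extends the list PML of [1] from one random partition to $L$ independent partitions.

**Lemma 1 (Overlapping PML).** Let $\{(S_i,\tau_i)\}$ be a Poisson process with intensity $\mu\times\mathrm{Leb}_{[0,\infty)}$, where $\mu$ is a probability measure. Give each point independent labels $C_{i1},\dots,C_{iL}$, uniform on $[J]$. For a probability density $p$ with respect to $\mu$, let

$$i^*=\arg\min_i\ \tau_i/p(S_i),\qquad S=S_{i^*}.$$

Given the labelled process, let the observations $O_{lj}$, for $l\in[L]$ and $j\in[J]$, be iid with a law that depends only on $S$. For probability densities $q(\cdot|o)$ with respect to $\mu$, let

$$i_{lj}=\arg\min_{i:\,C_{il}=j}\ \tau_i/q(S_i|O_{lj}).$$

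Then $S$ has density $p$, and for every measurable $\{0,1\}$-valued function $\chi$,

$$\Pr\big[\text{no }(l,j)\text{ has }i_{lj}=i^*\text{ and }\chi(S,O_{lj})=1\big]\le\mathbb E[\Psi_J(\Lambda_1,\dots,\Lambda_L)],$$

where $\Lambda_l=\chi(S,O_{l1})\,q(S|O_{l1})/p(S)$.

The second lemma concerns a single receiver. It shows that a convex measure of codeword reliability suffers no loss when a random codebook is replaced by a suitable fixed one.

**Lemma 2.** Let $c:[0,1]\to[0,\infty)$ be continuous, convex and nonincreasing, and let $n$ be a real number with $n\le\int_0^\infty c(\varepsilon(t))\,dt$. There are a countable codebook $(x_j)$ and a decoder for $P_{Y|X}$ such that

$$\sum_jc(e_j)\ge n,$$

where $e_j$ is the probability that the decoder does not return $j$ when $x_j$ is sent.

The proofs are in Appendices A and B.

## V. Proofs of Theorems 1 and 2

Index $JL$ of the decoders by pairs $(l,j)$ and ignore the rest. The encoder selects $i^*$ as in Lemma 1 and sends the $\mathcal X$-component of $S$. Decoder $(l,j)$ selects $i_{lj}$. The densities below are those of [1], [2], and only the labelling is changed. In both cases $\mu$ and $q$ do not depend on the source symbol, so the decoders can apply their rules.

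For Theorem 1, take $\mu=P_X\times P_Z$ and condition on $W=w$. If $\rho(w)=0$, then $\Psi_J=1$ and there is nothing to prove. Otherwise use

$$p(x,z)=\mathbf 1\{z\in\mathcal B_D(w)\}/\rho(w),\qquad q(x,z|y)=V(x,y),\qquad\chi\equiv1.$$

Each decoder outputs the $\mathcal Z$-component of its point, so any decoder that selects $i^*$ succeeds. The transmitted input has law $P_X$, and $q/p=\rho(w)V(X,Y)$ at the selected point. Lemma 1, averaged over $W$, gives (6).

For Theorem 2, take $\mu=P_X\times P_U$, condition on $W=w$, and let each observation be a pair $(Y,T)$. Use

$$p(x,u)=2^{\iota(u;w)},\qquad q(x,u|y,t)=2^{\iota(x;y)+\iota(u;t)},\qquad\chi=\mathbf 1\{d(w,\phi(u,t))\le D\}.$$

A decoder that selects $(\hat x,\hat u)$ outputs $\phi(\hat u,T)$. It succeeds if it selects $i^*$ and $\chi=1$. Lemma 1, averaged over $W$, gives the claim. ∎

## VI. Proof of Theorem 3

All receivers use the same channel code, obtained from Lemma 2. Receiver $k$ then converts its decoded index $j$ into a reconstruction through its own table.

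The tables are filled with *entries* $i=1,2,\dots$. Entry $i$ has a reconstruction $Z_i$, drawn iid from $P_Z$, and is assigned to one codeword. It occupies that codeword's position in some of the $K$ tables. The encoder finds the first index $N$ with $Z_N\in\mathcal B_D(W)$ and sends the codeword of that entry. If there is no such entry, it sends an arbitrary input. The usual covering calculation gives

$$\Pr[N>i]=\mathbb E[(1-\rho(W))^i]\le G(i).\tag{12}$$

### A. Equal Protection

This part refines classical expurgation [7]. Unreliable codewords are dropped, and reliable ones may serve several entries.

Let $u=\min\{2\bar\varepsilon(M),\sqrt{\bar\varepsilon(M)}\}\in(0,1)$ and

$$c(e)=\frac{(u-e)^+}{\min\{u,1-u\}}.$$

From $1-e^{-x}\ge x/(1+x)$ we get

$$\frac1M\int_0^M\varepsilon(t)\,dt=\mathbb E\Big[1-\frac VM\big(1-e^{-M/V}\big)\Big]\le\bar\varepsilon(M).$$

Therefore

$$\int_0^\infty c(\varepsilon(t))\,dt\ge M\,\frac{u-\bar\varepsilon(M)}{\min\{u,1-u\}}\ge\frac M2.$$

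For the last step, the fraction equals $1/2$ if $u=2\bar\varepsilon(M)$, and it equals $\max\{u,1-u\}$ if $u=\sqrt{\bar\varepsilon(M)}$. By Lemma 2, there is a channel code with $\sum_jc(e_j)\ge M/2$.

Assign $m_j=\lfloor(1-e_j)/(1-u)\rfloor$ entries to codeword $j$. If $e_j\le u$, then $m_j\ge1\ge(u-e_j)/u$, and also $m_j\ge(u-e_j)/(1-u)$. Thus $m_j\ge c(e_j)$ for all $j$, and there are at least $\lceil M/2\rceil$ entries.

For each $j$ with $m_j\ge1$, every receiver independently places one of these $m_j$ entries, chosen uniformly, in its table. When an entry of codeword $j$ is sent, each receiver outputs it with probability at least $(1-e_j)/m_j\ge1-u$, independently of the others. All receivers miss it with probability at most $u^K$. Together with (12), this proves (8).

For Corollary 2, apply the construction with $2M$ in place of $M$, and give each source value its own entry.

### B. Unequal Protection

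Apply Lemma 2 to

$$c(e)=\big(-K\ln(\eta+(1-\eta)e)-a-h\big)^+,\qquad\eta=\exp(-h).$$

Put $\ell_j=-\ln(\eta+(1-\eta)e_j)$. Then $0\le\ell_j\le h$ and $e_j\le\exp(-\ell_j)$. By (9), the code can be chosen so that

$$\sum_j(K\ell_j-a-h)^+\ge a+h+F(a+h).\tag{13}$$

Give entry $i$ the target exponent $\alpha_i=a+\ln G(i-1)\le a$, and keep only the entries with $\alpha_i>0$. Since $G$ is nonincreasing,

$$\sum_{i:\,\alpha_i>0}(\alpha_i+h)\le a+h+F(a+h).\tag{14}$$

In particular, finitely many entries are kept.

Placing entry $i$ on a codeword $j$ with $\ell_j>0$ means writing it at position $j$ in $\lceil\alpha_i/\ell_j\rceil$ tables where that position is still free. The probability that all these receivers miss it is at most $\exp(-\alpha_i)$. Call $\ell_j\lceil\alpha_i/\ell_j\rceil$ its *load*. The load is less than $\alpha_i+h$.

Place the entries one at a time, wherever there is room. Suppose some entry fits nowhere. Then every codeword $j$ already carries a total load of at least $(K\ell_j-a-h)^+$. By (13), the load placed so far is at least $a+h+F(a+h)$. This contradicts (14), since one entry remains unplaced. Hence all the entries fit.

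Fix $s\in(e^{-a},1)$, and let $i$ be the least integer with $G(i)<e^{-a}/s$. It exists because $F(a+h)<\infty$. If $N\le i$, entry $N$ was placed and is missed with probability at most $e^{-a}/G(N-1)\le s$. By (12), the conditional error probability given $N$ exceeds $s$ with probability at most $e^{-a}/s$. Consequently,

$$P_e\le e^{-a}+\int_{e^{-a}}^1\frac{e^{-a}}s\,ds=(1+a)e^{-a}.\qquad∎$$

## VII. Proof of Theorem 4

### A. Upper Bounds

An admissible problem with scale $\delta$ satisfies

$$G(t)\le G_0(\delta t),\qquad\varepsilon(t)\le\varepsilon_0(\delta t),\qquad\bar\varepsilon(t)\le\bar\varepsilon_0(\delta t),\qquad\delta\le1/\mathbb E[\rho_0].\tag{15}$$

*Every $K$.* The function $G_0$ decreases continuously from $1$ to $0$, while $\bar\varepsilon_0^{\,K}$ increases continuously to $1$ from a value below $1$. Choose $M>0$ with $G_0(M)=\bar\varepsilon_0(M)^K=:\omega$. Appendix C shows that

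$$\int_0^M\lambda_0(t)\,dt\le7M\ln\frac1{\bar\varepsilon_0(M)}.\tag{16}$$

Taking $t=M$ in (10) gives $a_K+\ln\omega\le7\ln(1/\omega)$, so $\omega\le e^{-a_K/8}$. Now apply (8) with $M/\delta$ in place of $M$. By (15) and Jensen's inequality,

$$P_e\le G_0(M/2)+\bar\varepsilon_0(M)^{K/2}\le2\sqrt\omega\le2e^{-a_K/16}.$$

*Large $K$.* Fix $\theta\in(0,1)$. Since $\lambda_0^h\uparrow\lambda_0$ as $h\to\infty$, we can fix $h$ with $\int_0^\infty\lambda_0^h>(1-\theta)\kappa$. Put $a=(1-\theta)\bar a_K-h$, which is positive for large $K$. By (15) and a change of variables, (9) holds for every admissible problem provided that

$$\frac{a+h}{\mathbb E[\rho_0]}+F_0(a+h)\le K\int_0^\infty\Big(\lambda_0^h(t)-\frac{a+h}K\Big)^+dt.$$

By convexity of $F_0$, the left side is at most $(1-\theta)\kappa K+O(\sqrt K)$. By dominated convergence, the right side is $K(\int_0^\infty\lambda_0^h-o(1))$. The condition therefore holds for all large $K$, and then $P_K^*\le(1+a)e^{-a}$. Since $\theta$ is arbitrary, $-\ln P_K^*\ge(1-o(1))\bar a_K$.

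Because $a_K\le\bar a_K$, both parts of the theorem now follow from the lower bound $P_K^*\ge e^{-a_K}$.

### B. Lower Bound

Fix $K$ and any $a$ with $0<a<-\ln P_K^*$. It suffices to show that $a$ satisfies (10). Fix $t>0$ and $\theta\in(0,1)$, and let $v$ be an upper bound on $V_0$.

**Step 1: a family of admissible problems.** Choose $C>2v$ so large that $x/(1-2x/C)\le x+\theta$ for $0\le x\le v$. Let $A\ge1+C/\theta$ be an integer and put $\delta=C/A<1$. We will let $A\to\infty$ with $C$ fixed.

The channel has input alphabet $[A]$. It draws an independent copy of $V_0$ and sets $b=\min\{A,\lfloor C/V_0\rfloor\}$, with $b=A$ if $V_0=0$. Its output is a uniformly random $b$-element subset of $[A]$ containing the input. Barman and Fawzi [8] used such channels, with fixed $b$, as extremal examples for a single receiver. Under uniform $P_X$,

$$V=\frac Ab\ge\frac{V_0}\delta,\qquad\frac{b-1}A\ge\frac\delta{V_0+\theta}.\tag{17}$$

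The second inequality follows from $b-1\ge\min\{A-1,\,C/V_0-2\}$ and the choices of $C$ and $A$.

The reconstruction alphabet is $[n]$. The source draws $\rho_0$ and then a uniformly random subset $B\subseteq[n]$ of size $\lceil\delta\rho_0n\rceil$. Take $W=B$, $d(B,z)=\mathbf 1\{z\notin B\}$ and $D=0$. Under uniform $P_Z$ we have $\rho(W)\ge\delta\rho_0$. The problem is admissible, so it has a code with $P_e\le e^{-a}$.

For this code, define

$$\mu_{k,x}(z)=\Pr[g_k(Y)=z\mid X=x],\qquad\Phi(x,B)=\prod_{k=1}^K(1-\mu_{k,x}(B)).$$

Whatever the encoder does, $\mathbb E[\min_x\Phi(x,B)]\le P_e\le e^{-a}$.

The decoders use at most $K2^A$ reconstruction points in total. As $n\to\infty$, the indicators that these points lie in $B$ converge in total variation to variables that are iid Bernoulli$(\delta\rho_0)$ given $\rho_0$. By exchangeability, the convergence is uniform over the choice of points. Take $n$ large enough that the distance is at most $\delta$.

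We may then work in the model where, given $\rho_0$, the set $B$ contains each $z\in\mathbb N$ independently with probability $\delta\rho_0$. In this model,

$$\mathbb E\big[\min_x\Phi(x,B)\big]\le e^{-a}+\delta.\tag{18}$$

**Step 2: the encoder gains little from using several points of $B$.** Define

$$\psi(z)=\min_x\prod_{k=1}^K(1-\mu_{k,x}(z)),$$

and let $x(z)$ attain the minimum. Put $\mu_x=\sum_k\mu_{k,x}$, a measure of total mass $K$. Call $z$ *heavy* for $x$ if $\mu_x(z)\ge\delta^{1/3}$.

Each input has at most $K\delta^{-1/3}$ heavy points. The probability that some input has two heavy points in $B$ is therefore at most

$$AK^2\delta^{-2/3}\delta^2=CK^2\delta^{1/3}.$$

Given $\rho_0$, the $\mu_x$-mass of the points of $B$ that are not heavy for $x$ has mean at most $K\delta$ and variance at most $K\delta^{4/3}$. By Chebyshev's inequality and a union bound, it exceeds $K\delta+\delta^{1/9}$ for some $x$ with probability at most

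$$AK\delta^{4/3}\delta^{-2/9}=CK\delta^{1/9}.$$

Outside these two events, every $x$ satisfies

$$\Phi(x,B)\ge\min_{z\in B}\psi(z)-K\delta-\delta^{1/9}.$$

Here we used the fact that changing the factors of a product of numbers in $[0,1]$ changes the product by at most the sum of the changes. Hence (18) gives

$$\mathbb E\big[\min_{z\in B}\psi(z)\big]\le e^{-a'},$$

where $a'\le a$ and $a'\to a$ as $A\to\infty$.

List the points as $z_1,z_2,\dots$ in nondecreasing order of $\psi$. This is possible since $\psi=1$ at all but finitely many points. The set $B$ misses $z_1,\dots,z_i$ with probability $G^{\delta}(i):=\mathbb E[(1-\delta\rho_0)^i]$. Thus $G^\delta(i)\psi(z_{i+1})\le e^{-a'}$, and so

$$\min\{a,-\ln\psi(z_{i+1})\}\ge\big(a'+\ln G^\delta(i)\big)^+.\tag{19}$$

**Step 3: the total exponent available to one decoder.** Fix $k$ and a finite set $\mathcal S$ of reconstruction points. Let $x_1,x_2,\dots$ be the distinct inputs among $x(z)$, $z\in\mathcal S$. The decoding regions are disjoint, and $P_{Y|X}(y|x)$ is the same for all $x\in y$. Therefore

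$$\sum_{z\in\mathcal S}\mu_{k,x(z)}(z)\le\sum_y\max_rP_{Y|X}(y|x_r)=\sum_{r\ge0}\Pr[x_1,\dots,x_r\notin Y\mid X=x_{r+1}].$$

The last sum has at most $|\mathcal S|$ terms. Given $b$, the term indexed by $r$ is at most $(1-\frac{b-1}{A-1})^r$. By (17),

$$\sum_{z\in\mathcal S}\mu_{k,x(z)}(z)\le\sum_{r=0}^{|\mathcal S|-1}s_r,\qquad s_r=\mathbb E\big[e^{-r\delta/(V_0+\theta)}\big].\tag{20}$$

We use the Tomić–Weyl inequality [9, Ch. 4]. It states that if, for every $j$, the sum of the $j$ largest coordinates of a vector $p$ is at most the corresponding sum for $s$, then $\sum\varphi(p_i)\le\sum\varphi(s_i)$ for every continuous, convex, nondecreasing $\varphi$.

Let $\varphi(p)=-\ln(1-p)$ for $p\le1-e^{-a}$, and continue $\varphi$ along its tangent beyond that point. Then

$$\min\{a,-\ln(1-p)\}\le\varphi(p)\le-\ln(1-p),\qquad\varphi(1)=a+1.$$

Put $m=\lfloor t/\delta\rfloor$ and $\tilde\lambda(s)=-\ln\mathbb E[1-e^{-s/(V_0+\theta)}]$. The function $\tilde\lambda$ is nonincreasing, so (20) gives

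$$\sum_{i=1}^m\varphi\big(\mu_{k,x(z_i)}(z_i)\big)\le a+1+\sum_{r=1}^{m-1}\tilde\lambda(r\delta)\le a+1+\frac1\delta\int_0^t\tilde\lambda(s)\,ds.\tag{21}$$

**Step 4: passage to the limit.** The map $x\mapsto\min\{a,x\}$ is subadditive on $[0,\infty]$. Hence

$$\min\{a,-\ln\psi(z)\}\le\sum_{k=1}^K\varphi\big(\mu_{k,x(z)}(z)\big).$$

Summing (21) over $k$ and using (19), we obtain

$$\delta\sum_{i=0}^{m-1}\big(a'+\ln G^\delta(i)\big)^+\le K\delta(a+1)+K\int_0^t\tilde\lambda(s)\,ds.$$

Let $A\to\infty$. Since $G^\delta(\lfloor s/\delta\rfloor)\to G_0(s)$, bounded convergence shows that the left side tends to $\int_0^t(a+\ln G_0(s))^+ds$. Finally let $\theta\downarrow0$. Then $\tilde\lambda\to\lambda_0$, dominated by the integrable function $-\ln(1-e^{-s/(v+1)})$. This yields (10). ∎

## VIII. Numerical Example

Consider a setting from [1, Sec. VII]. A uniform source with $M$ values is sent over ten uses of a binary symmetric channel with crossover probability $0.05$. There are $K=1024$ decoders, and the target is $P_e\le10^{-2}$. With uniform inputs and $s$ bit flips, $V=1.9^{10}\,19^{-s}$. Thus $V<613.2$ and $\mathbb E[V]=1.81^{10}>377.3$.

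For $M=20000$, Corollary 2 gives

$$P_e\le\Big(1-\frac{377.3}{40613.2}\Big)^{512}<0.009.$$

This is a rate above $1.42$ bits per channel use.

Now consider (2) with $\rho=1/M$ and $JL=1024$.

- If $L\ge4$, the bound is at least $(1+256\cdot613.2/M)^{-1}$. Meeting the target requires $M\le1586$.
- If $L\le2$, then with probability at least $(1-0.95^{10})^2>0.16$ all $L$ observations contain a flip, and so have $V<32.3$. The bound is at least $0.16\,(1+1024\cdot32.3/M)^{-1}$. Meeting the target requires $M\le2205$.

The bounds of [1] therefore certify less than $1.12$ bits per channel use in this setting.

For a lossy problem with $\rho(W)2^\iota\equiv1$ and the same $K$, the best value of (2) is $1/1025$. Taking $J=128$ and $L=8$ in (7) gives $P_e<10^{-9}$.

## IX. Conclusion

Independent partitions of a Poisson codebook give a bound that contains the one-shot bounds of [1], with or without side information. Without side information, adapting the decoders' tables to a fixed channel code attains the worst-case exponent of Section III-C to first order in $K$. When the ball probability is constant and the reference law of $2^\iota$ is bounded, this exponent is $(1+o(1))\sqrt{2\kappa K}$. The exact worst-case error at finite $K$, and a converse with side information, are not settled here.

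## References

[1] J. Rowan, B. Phan and A. J. Khisti, "One-shot broadcast joint source-channel coding with codebook diversity," arXiv:2601.10648, 2026.

[2] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.

[3] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, 2013.

[4] J. Rowan, B. Phan and A. Khisti, "List-level distribution coupling with applications to speculative decoding and lossy compression," arXiv:2506.05632, 2025.

[5] Y. Liu, S. Wan, Z. Gao and D. Gündüz, "Watermarkable multi-draft speculative sampling via Poisson processes," arXiv:2609.21858, 2026.

[6] N. Elkayam and M. Feder, "One-shot information theory via the pairwise error probability: Lossy, joint source-channel, erasure, and multiuser coding," arXiv:2608.15169, 2026.

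[7] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[8] S. Barman and O. Fawzi, "Algorithmic aspects of optimal channel coding," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[9] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[10] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

## Appendix A: Proof of Lemma 1

We use the multivariate Mecke equation [10, Ch. 4]. For a Poisson process $\Pi$ with $\sigma$-finite intensity $\nu$ and a nonnegative measurable $H$,

$$\mathbb E\sum_{\omega_1,\dots,\omega_r\in\Pi\ \text{distinct}}H(\omega_1,\dots,\omega_r,\Pi)=\int\mathbb E\big[H(\omega_1,\dots,\omega_r,\Pi\cup\{\omega_1,\dots,\omega_r\})\big]\,d\nu^{r}.$$

It has the following consequence. Suppose a selection rule picks given points exactly when those points are present and a region determined by them is empty. Then, given the selected points, the other points form a Poisson process with intensity $\nu$ restricted to the complement of that region.

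**An intersection bound.** Let each point of a Poisson process carry $L$ independent Bernoulli$(1/J)$ marks. Let $H_l$ be a set of intensity at most $m_l<\infty$, and let $\mathcal E_l$ be the event that some point of $H_l$ has its $l$th mark equal to one. We claim that

$$\Pr\Big[\bigcap_{l=1}^L\mathcal E_l\Big]\le\prod_{l=1}^L\Big(1-\big(1-\tfrac1J\big)^{l-1}e^{-m_l/J}\Big).\tag{22}$$

Give each point an independent key, uniform on $[0,1]$. On $\mathcal E_r$, call the point of smallest key among those in $H_r$ with $r$th mark one the $r$th *witness*.

Fix $l$, and consider the process with its keys and only its first $l-1$ marks. Condition on $\mathcal E_1,\dots,\mathcal E_{l-1}$ and on their witnesses, some of which may coincide. This conditioning says that the witnesses are present and that, for each $r<l$, no point of $H_r$ with $r$th mark one has a key below that of the $r$th witness.

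The remaining points are therefore conditionally Poisson, with intensity at most the original one. So the number $N_l$ of points in $H_l$ is at most $l-1$ plus a Poisson variable of mean at most $m_l$. The $l$th marks are independent of everything considered so far. Hence the conditional probability of $\mathcal E_l^c$ is

$$\mathbb E\big[(1-1/J)^{N_l}\,\big|\,\text{witnesses}\big]\ge(1-1/J)^{l-1}e^{-m_l/J}.$$

Averaging over the witnesses and applying the chain rule proves (22).

**The matching bound.** Let $\xi=\tau_{i^*}/p(S)$, and let $c_1,\dots,c_L$ be the labels of $i^*$. By the Mecke equation, $\xi$ is exponential with mean one, $S$ has density $p$, and $\xi$, $S$ and the labels are independent. Given these variables, the remaining labelled points form a Poisson process with the original intensity restricted to $\{(s,\tau):\tau>\xi p(s)\}$. Conditioning also on the observations does not change this law.

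Consider only the decoders $(l,c_l)$, and write $O_l=O_{l,c_l}$. The vector $(S,O_1,\dots,O_L)$ is independent of $\xi$ and has the same law as $(S,O_{11},\dots,O_{L1})$. We may therefore compute $\Lambda_l$ from $O_l$.

For each $l$ with $\Lambda_l>0$, we have $\chi(S,O_l)=1$, and decoder $(l,c_l)$ gives $i^*$ the score $\xi/\Lambda_l$. If this decoder does not select $i^*$, then some remaining point with $l$th label $c_l$ lies in

$$H_l=\{(s,\tau):\tau\le\xi\,q(s|O_l)/\Lambda_l\}.$$

This set has intensity at most $\xi/\Lambda_l$.

Apply (22) to these sets, in decreasing order of $\Lambda_l$, with the marks $\mathbf 1\{C_{il}=c_l\}$. The indices with $\Lambda_l=0$ come last in (5) and contribute factors equal to one. Integrating over $\xi$ gives $\Psi_J$, and averaging over the other variables proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Let $\{(X_j,\tau_j)\}$ be a Poisson process with intensity $P_X\times\mathrm{Leb}_{[0,\infty)}$. As in [2], decode $y$ to the unique minimizer of $\tau_j/V(X_j,y)$, and declare an error if there is none.

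For $P_Y$-almost every $y$, we have $\int V(x,y)P_X(dx)=1$. The finite scores then form a Poisson process of unit rate. Add an independent point $(X,t)$ with $X\sim P_X$, and let $e(t)$ be its error probability given the enlarged codebook. Then

$$\mathbb E[e(t)]=\mathbb E[1-e^{-t/V}]=\varepsilon(t).$$

The Mecke equation and Jensen's inequality give

$$\mathbb E\sum_jc(e_j)=\int_0^\infty\mathbb E[c(e(t))]\,dt\ge\int_0^\infty c(\varepsilon(t))\,dt\ge n.$$

Since $n$ is finite, some realization has $\sum_jc(e_j)\ge n$. ∎

## Appendix C: Proof of (16)

Write $\bar\lambda=-\ln\bar\varepsilon_0(M)$.

Suppose first that $\bar\varepsilon_0(M)\le3/4$. The function $\varepsilon_0$ is concave and nonnegative, and $\varepsilon_0\ge\bar\varepsilon_0$. Hence $\varepsilon_0(t)\ge(t/M)\bar\varepsilon_0(M)$ for $0<t\le M$, and

$$\frac1M\int_0^M\lambda_0(t)\,dt\le\bar\lambda+1\le\Big(1+\frac1{\ln(4/3)}\Big)\bar\lambda\le7\bar\lambda.$$

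Now suppose that $\bar\varepsilon_0(M)>3/4$. Put $\beta=\Pr[V_0>M]$ and $\sigma=\mathbb E[\min\{1,V_0/M\}]$. Then

$$\beta\le\sigma\le2(1-\bar\varepsilon_0(M))<\tfrac12.$$

Restricting the expectation that defines $\varepsilon_0$ to $\{V_0\le M\}$ and applying Jensen's inequality gives

$$\lambda_0(t)\le-\ln(1-\beta)+\mathbb E\big[-\ln(1-e^{-t/V_0})\,\big|\,V_0\le M\big].$$

Integrate, using $-\ln(1-\beta)\le2\beta$ and $\int_0^\infty-\ln(1-e^{-t/x})\,dt=\pi^2x/6$. This yields

$$\frac1M\int_0^M\lambda_0(t)\,dt\le2\beta+\frac{\pi^2}3\,\mathbb E\Big[\frac{V_0}M\mathbf 1\{V_0\le M\}\Big]\le\frac{\pi^2}3\sigma\le\frac{2\pi^2}3\big(1-\bar\varepsilon_0(M)\big)\le7\bar\lambda.\qquad∎$$
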